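\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\renewcommand{\S}{\mathbb{S}}
\newcommand{\al}{\alpha}
\newcommand{\be}{\beta}
\newcommand{\ga}{\gamma}
\newcommand{\de}{\delta}
\newcommand{\ep}{\varepsilon}
\newcommand{\te}{\theta}
\newcommand{\si}{\sigma}
\newcommand{\ze}{\zeta}
\newcommand{\De}{\Delta}
\newcommand{\La}{\Lambda}
\newcommand{\I}{\mathcal I}
\newcommand{\J}{\mathcal J}
\newcommand{\op}{\mathrm{op}}
\newcommand{\toop}{\stackrel{\P}{\longrightarrow}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\ld}{ld}
\DeclareMathOperator{\rank}{rank}
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{prop}{Proposition}[section]
\newtheorem{theo}[prop]{Theorem}
\newtheorem{lem}[prop]{Lemma}
\theoremstyle{definition}
\newtheorem{rem}[prop]{Remark}

\begin{document}

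\title{A Marchenko--Pastur theorem for the realised quadratic variation of L\'evy processes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
We study the realised quadratic variation of a $d$-dimensional L\'evy process, computed from $n$ equidistant increments on $[0,1]$, when $d$ grows with $n$. For $\be$-stable processes, $\be\in(0,2)$, and $d/n\to\ga\in(0,\infty)$ we prove an analogue of the Marchenko--Pastur theorem. If the spectral distribution of the quadratic variation has a deterministic limit, then so has that of the realised quadratic variation, and the limits are linked by a scalar equation that depends only on $\be$ and $\ga$. The directional measure is arbitrary, provided that its support spans $\R^d$. The equation differs from the Gaussian one, and its inversion gives a consistent estimator of the true spectral distribution. We also show that the spectrum of the realised quadratic variation relative to the true one has the same limit for all such directional measures. Both results come from a variational formula for the log-determinant, valid for general L\'evy processes under a moment bound on the characteristics. For symmetric stable processes, under additional boundedness conditions, we treat the eigenvectors, where a phase transition occurs at $\be=1$, and stochastic integrals whose volatility is a Lipschitz function of a finite dimensional factor.
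\end{abstract}

\section{Introduction}\label{sec1}

Realised quadratic variation is the standard estimator of the covariation of a semimartingale observed at high frequency, and its eigenvalues and eigenvectors are the input of principal component analysis. For a $d$-dimensional process $L$ observed at the times $i/n$ it is the matrix
\[
[L]^n:=\sum_{i=1}^n \left(L_{i/n}-L_{(i-1)/n}\right)\left(L_{i/n}-L_{(i-1)/n}\right)^{\top}.
\]
For fixed $d$ it converges to the quadratic variation $[L]:=[L]_1$. Its fluctuations are described in \cite{JP12} for processes with a Brownian part and in \cite{DJT13} for univariate pure jump processes. Heiny and Podolskij \cite{HP21} treated multivariate symmetric $\be$-stable processes and related integrals. They obtained limit theorems for $[L]^n$, its eigenvalues and its eigenvectors, with errors of order $(\log n/n)^{1/\be}$. Their limits depend on the directional measure $H$ of the process, which is an infinite dimensional nuisance parameter.

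In applications $d$ is often comparable to $n$. The eigenvalues of $[L]^n$ are then inconsistent, and one needs to know how they are related to those of $[L]$. For Brownian motion the answer is classical. We state it in a form that suits our purposes.

\begin{theo}[\cite{MP67,S95}]\label{thMP}
Let $L$ be a Brownian motion with covariance matrix $[L]$. Assume that $d/n\to\ga\in(0,\infty)$ and that the spectral distribution of $[L]$ converges weakly to a probability measure $F$. Then the spectral distribution of $[L]^n$ converges almost surely to a law $\mu$, and for $z>0$ the number $u=\ga\int \frac{x}{x+z}\,\mu(dx)$ solves
\begin{equation}\label{MP}
u=\ga\int\frac{(1-u)x}{(1-u)x+z}\,F(dx).
\end{equation}
\end{theo}

\noindent
This equation is the basis of spectrum estimation \cite{EK08,LCQBY13} and of the analysis of sample eigenvectors \cite{LP11}. Versions for diffusions with time varying volatility appear in \cite{HP14,ZL11}. The theorem extends to dependent non-Gaussian coordinates as long as quadratic forms of the observations concentrate; see \cite{BZ08} and, for a recent local law, \cite{MM26}.

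Jumps destroy this concentration. For a stable process, a positive fraction of the increments contains a single jump as large as the whole increment. The results available in such situations rely on a specific structure of the coordinates. Belinschi, Dembo and Guionnet \cite{BDG09} found the limiting spectrum for independent heavy tailed entries. Benaych-Georges and Cabanal-Duvillard \cite{BC12} treated exchangeable coordinates by the method of moments, and El Karoui \cite{EK09} treated elliptical laws. Heiny and Yao \cite{HY22} discovered the $\be$-heavy Marchenko--Pastur law as the limit for sample correlation matrices with i.i.d.\ heavy tailed entries, and Dong, Heiny and Yao \cite{DHY26} represented its Stieltjes transform through a random holomorphic function. Permutation invariant models can be described by freeness over the diagonal \cite{ACDGM21}, which needs more input than a spectral distribution. To our knowledge, no equation linking the spectra of $[L]^n$ and $[L]$ is known for jump processes with a general dependence structure. It is not evident that one exists, since $[L]$ is random and stable laws with different directional measures are in general not linear images of one another.

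We show that such an equation does exist. For $\be$-stable processes with arbitrary non-degenerate directional measures, \eqref{MP} holds with $1-u$ replaced by an explicit function $A_\be(u)$ (Theorem \ref{th2}). The directional measure thus enters only through the spectrum of $[L]$, which can be estimated without any knowledge of $H$. We also prove that the spectral distribution of $[L]^{-1/2}[L]^n[L]^{-1/2}$ converges to the law of Heiny and Yao for every such sequence of directional measures (Theorem \ref{th3}). Both statements follow from a variational formula for general L\'evy processes whose characteristics satisfy a moment bound (Theorem \ref{th1}). It says that discrete observation acts on the log-determinant like a random reweighting of the jumps. For symmetric stable processes, under boundedness conditions, we further obtain a counterpart of the eigenvector identity of Ledoit and P\'ech\'e \cite{LP11} and an extension to stochastic volatility driven by a finite dimensional factor.

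The proof replaces the squared increments, one at a time, by reweighted pieces of the quadratic variation. Interpolations of this kind come from the theory of spin glasses \cite{FL03,GT02}, and the idea of choosing the path adaptively is due to Barbier and Macris \cite{BM19}. Variational formulas for log-determinants are known in light tailed models, see e.g.\ \cite{MS26}. To handle arbitrary $H$ we use Lewis' change of density \cite{L78,SZ01}.

Section \ref{sec2} contains the setting and the main results. In Section \ref{sec3} we construct the estimator of the spectral distribution. The theorems are proved in Section \ref{sec4}.

\section{The model, notation and main results}\label{sec2}

\subsection{Notation}

We write $\|x\|$ for the Euclidean norm, $\S_d$ for the unit sphere of $\R^d$, and $x^{\otimes2}=xx^\top$. The operator and Frobenius norms are $\|\cdot\|_{\op}$ and $\|\cdot\|_F$, and $\preceq$ is the order of positive semidefinite matrices. A scalar is identified with the corresponding multiple of the identity matrix. The spectral distribution $\mu_B$ of a symmetric matrix $B$ is the uniform law on its eigenvalues. For $B\succeq0$ we put $\ld(B):=\log\det(1+B)$. For $M\succeq z>0$ and $s\ge1$ it holds that
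\begin{equation}\label{ld}
0\le\log\det(M+B)-\log\det M\le\ld(B/z),\qquad \ld(sB)\le s\ld(B).
\end{equation}
In particular, $\ld$ is increasing and subadditive. For a c\`adl\`ag process $Y$ we set $\De Y_s=Y_s-Y_{s-}$ and $\De_i^nY=Y_{i/n}-Y_{(i-1)/n}$. Constants $C$ may change from line to line, but never depend on $n$ or $d$.

\subsection{The setting}\label{sec2.2}

For each $n$ let $L$ be a L\'evy process in $\R^d$ with triplet $(b,c,G)$ relative to the truncation $\|x\|\le1$. The dimension and the triplet may depend on $n$. The general result uses the condition
\begin{equation}\label{condA}
\|b\|+\tr c+\int\left(\|x\|^2\wedge\|x\|^p\right)G(dx)\le Kn
\end{equation}
for some fixed $K\ge1$ and $p\in(0,1]$. It ensures that an increment $\De_i^nL$ has norm of order at most one, and it does not restrict the dependence between the coordinates.

Let $\mathcal P$ be the set of probability measures on $[0,1]$. For $\pi\in\mathcal P$ with mean $\bar\pi$ we attach to the jumps of $L$ independent marks $w_s$ with law $\pi$, and define the \textit{weighted quadratic variation}
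\[
[L]^{(\pi)}:=\bar\pi c+\sum_{s\le1}w_s(\De L_s)^{\otimes2}.
\]
Next we assign a cost to $\pi$. Consider pairs $\La=(\kappa,\nu)$, where $\kappa\ge0$ and $\nu$ is a measure on $(0,\infty)$ with $\int\log(1+q)\,\nu(dq)<\infty$, and write $\La(g)=\kappa g'(0)+\int g\,d\nu$. Let $\xi_\La$ be $\kappa$ plus the sum of the points of a Poisson process with intensity $\nu$. We set
\[
\Phi(\La):=\E\log(1+\xi_\La),\qquad \ell_\pi(q):=\int\log(1+wq)\,\pi(dw),
\]
and
\begin{equation}\label{Idef}
\I(\pi):=\sup_\La\left\{\Phi(\La)-\La(\ell_\pi)\right\}\in[0,\infty].
\end{equation}
The functional $\I$ does not depend on $L$, $d$ or $n$.

\begin{prop}\label{prop1}
The functional $\I$ is convex. If $\pi_\La$ denotes the law of $1/(1+\xi_\La)$, then $\I(\pi_\La)=\Phi(\La)-\La(\ell_{\pi_\La})$.
\end{prop}

\begin{proof}
A supremum of affine functions is convex. Put $e_s(q)=1-e^{-sq}$, so that $\E e^{-s\xi_\La}=e^{-\La(e_s)}$. Frullani's integral gives
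\begin{equation}\label{frul}
\Phi(\La)=\int_0^\infty\left(1-e^{-\La(e_s)}\right)e^{-s}\frac{ds}s,\qquad
\ell_{\pi_\La}(q)=\int_0^\infty e_s(q)\,e^{-\La(e_s)}e^{-s}\frac{ds}s.
\end{equation}
Since $1-e^{-x}$ lies below its tangents, $\Phi(\La')\le\Phi(\La)+\La'(\ell_{\pi_\La})-\La(\ell_{\pi_\La})$ for all $\La'$. Hence the supremum defining $\I(\pi_\La)$ is attained at $\La$.
\end{proof}

We speak of the \textit{stable case} when $c=0$ and, in polar coordinates $x=\rho\te$,
\begin{equation}\label{stable}
G(dx)=\rho^{-1-\be}d\rho\,H(d\te),\qquad \mathrm{span}(\mathrm{supp}\,H)=\R^d.
\end{equation}
Here $\be\in(0,2)$ is fixed, while the drift $b$ and the finite measure $H$ on $\S_d$ may depend on $n$ in any way. Symmetry of $H$ is not assumed unless stated. Throughout, $\al:=\be/2$.

Let $(q_k)$ be the points of a Poisson process on $(0,\infty)$ with intensity $c_\al q^{-1-\al}dq$, where $c_\al^{-1}=\int_0^\infty q^{-\al}(1+q)^{-1}dq$. Their sum $S$ is a positive $\al$-stable variable with $\E e^{-sS}=\exp(-s^\al/\Gamma(1+\al))$. We define $A_\be$ by $A_\be(1)=0$ and
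\begin{equation}\label{Adef}
A_\be\left(\E\left[\frac{rS}{1+rS}\right]\right):=\left(\E\left[(1+rS)^{-\al}\right]\right)^{1/\al},\qquad r\ge0.
\end{equation}
It is a continuous decreasing bijection of $[0,1]$. For $r,t\ge0$ we also set
\begin{equation}\label{wdef}
\begin{aligned}
w_{r,t}&:=\Big(1+\sum_k\frac{rq_k}{1+trq_k}\Big)^{-1},&\quad a(r,t)&:=\left(\E[(t+w_{r,t})^\al]\right)^{1/\al},\\
U(r,t)&:=(r\,a(r,t))^\al,& m(r,t)&:=\frac{\E[(t+w_{r,t})^{\al-1}]}{\E[(t+w_{r,t})^{\al}]}.
\end{aligned}
\end{equation}
The functions $a$ and $U$ are jointly continuous. Since $w_{r,t}$ decreases and $rw_{r,t}$ increases in $r$, the function $a(\cdot,t)$ decreases strictly from $1+t$ to $t$, and $U(\cdot,t)$ increases strictly from $0$. For $t>0$ it is unbounded.

\subsection{Limit theorems in the L\'evy case}

We start with the variational formula. It holds in every dimension.

\begin{theo}\label{th1}
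Let $K\ge1$ and $p\in(0,1]$. There is a sequence $\ep_n\to0$, depending only on $K$ and $p$, with the following property. For every $d$, every L\'evy process in $\R^d$ satisfying \eqref{condA}, every $t\in[0,K]$ and every deterministic matrix $Z\succeq1/K$,
\[
\E\left|\frac1n\log\det\left(Z+t[L]+[L]^n\right)-\inf_{\pi\in\mathcal P}\left\{\frac1n\E\log\det\left(Z+t[L]+[L]^{(\pi)}\right)+\I(\pi)\right\}\right|\le\ep_n.
\]
\end{theo}

\noindent
The choice $Z=z$, $t=0$ describes the logarithmic transform of $\mu_{[L]^n}$. The parameter $t$ records the position of $[L]^n$ relative to $[L]$.

In the stable case a reweighting of the jumps is only a change of scale. Indeed, the non-zero points $\sqrt{t+w_s}\,\De L_s$ form a Poisson process whose intensity is $G$ multiplied by $\int(t+w)^\al\pi(dw)$. Therefore
\begin{equation}\label{scaling}
t[L]+[L]^{(\pi)}\stackrel d=a_t(\pi)[L],\qquad a_t(\pi):=\Big(\int(t+w)^\al\,\pi(dw)\Big)^{1/\al}.
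\end{equation}
This leads to a closed equation, which is our main result. Condition \eqref{condA} is not needed for it.

\begin{theo}\label{th2}
Consider the stable case with $d/n\to\ga\in(0,\infty)$. Assume that $\mu_{[L]}$ converges weakly in probability to a deterministic probability measure $F$ on $[0,\infty)$. Then $\mu_{[L]^n}$ converges weakly, almost surely, to a deterministic probability measure $\mu$. For each $z>0$ the number $u(z):=\ga\int\frac x{x+z}\,\mu(dx)$ is the unique solution $u\in[0,1)$ of
\begin{equation}\label{SMP}
u=\ga\int\frac{A_\be(u)\,x}{A_\be(u)\,x+z}\,F(dx).
\end{equation}
In particular, $\mu$ depends only on $\be$, $\ga$ and $F$.
\end{theo}

\begin{rem}
(a) Jensen's inequality gives $A_\be(u)<1-u$ on $(0,1)$. So if $F$ is not the point mass at $0$, then $\mu$ differs both from $F$ and from the law in Theorem \ref{thMP}. Equation \eqref{MP} corresponds to $\al=1$ and a constant $S$.

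\noindent
(b) Any sample of i.i.d.\ stable vectors can be realised as the increments of a stable process, so Theorem \ref{th2} is also a result on sample covariance matrices. For i.i.d.\ coordinates, $[L]$ is diagonal, $F$ is a positive $\al$-stable law, and $\mu$ is the limit found in \cite{BDG09}.

\noindent
(c) For $\be=1$ the variable $S$ is a multiple of $N^{-2}$ with $N$ standard normal. In terms of Mills' ratio $\mathcal R(s)=e^{s^2/2}\int_s^\infty e^{-y^2/2}dy$ one finds $A_1(s\mathcal R(s))=(\mathcal R(s)/\mathcal R(0))^2$. \qed
\end{rem}

For Brownian motion the spectrum of $[L]^{-1/2}[L]^n[L]^{-1/2}$ is distribution free because of linear invariance. That argument is not available for stable processes, but its conclusion holds in the limit. Note that $[L]$ is almost surely invertible by Lemma \ref{lemLewis} below.

\begin{theo}\label{th3}
Consider the stable case with $d/n\to\ga\in(0,\infty)$. The spectral distribution of $[L]^{-1/2}[L]^n[L]^{-1/2}$ converges weakly in probability to a law $\mu_{\be,\ga}$ that depends only on $\be$ and $\ga$. For $t>0$,
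\begin{equation}\label{rel}
\int\frac{\mu_{\be,\ga}(dx)}{x+t}=m(r,t),\qquad\text{where $r$ is the unique solution of }U(r,t)=\ga.
\end{equation}
Moreover, $\mu_{\be,\ga}$ is the $\be$-heavy Marchenko--Pastur law with parameter $\ga$ of \cite{HY22}.
\end{theo}

We turn to principal components. Let $\lambda_j^n$ and $v_j^n$, $1\le j\le d$, be the eigenvalues and orthonormal eigenvectors of $[L]^n$. The realised variation in the direction $v_j^n$ is $\lambda_j^n$, while the true variation in this direction is $(v_j^n)^\top[L]v_j^n$.

\begin{theo}\label{th4}
In addition to the assumptions of Theorem \ref{th2}, suppose that $H$ is symmetric, $b=0$, $\|\int\te^{\otimes2}H(d\te)\|_{\op}$ is bounded in $n$, and $F(\{0\})<1$. Fix $z>0$ and define $r>0$ by $\E[rS/(1+rS)]=u(z)$. Then
\begin{equation}\label{vec}
\frac1n\sum_{j=1}^d\frac{(v_j^n)^\top[L]v_j^n}{\lambda_j^n+z}\toop u(z)\,\frac{\E[(1+rS)^{1-\al}]}{\E[(1+rS)^{-\al}]}.
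\end{equation}
The limit is finite for $\be>1$ and equals $+\infty$ for $\be\le1$.
\end{theo}

\noindent
The Gaussian counterpart of the right hand side is $u/(1-u)$, cf.\ \cite{LP11}. As in that case, the limit is determined by the observable function $u$, given $\be$. For $\be\le1$ the realised principal components understate the true variation, on average, by a diverging factor.

\subsection{An extension to stochastic integrals}

Let $L$ be a stable process with respect to a filtration, with $H$ symmetric, $b=0$ and $H(\S_d)\le Kn$. Consider
\begin{equation}\label{Xdef}
X_t=\int_0^t\si_n(V_{s-})\,dL_s.
\end{equation}
Here $V$ is an adapted c\`adl\`ag process in $\R^l$, where $l$ and the law of $V$ do not depend on $n$. The deterministic maps $\si_n:\R^l\to\R^{d\times d}$ are bounded by $K$ and $K$-Lipschitz in the operator norm. The dependence between $V$ and $L$ is not restricted otherwise.

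For $a\in(0,1]$ put $\J(a):=\inf\{\I(\pi):a_0(\pi)=a\}$. Lemma \ref{lemI} below shows that $\J$ is non-increasing and that
\[
\J(a(r,0))=\E\log(1+rS)-\frac1\al\E\left[\frac{rS}{1+rS}\right],\qquad r\ge0.
\]

\begin{prop}\label{prop2}
Under these assumptions fix $z>0$, let $t_j=\lceil jn/k\rceil/n$ for $0\le j\le k$, and define
\[
\Psi_{n,k}:=\inf_{a\in(0,1]^k}\Big\{\frac1n\log\det\Big(z+\sum_{j=1}^ka_j\left([X]_{t_j}-[X]_{t_{j-1}}\right)\Big)+\frac1k\sum_{j=1}^k\J(a_j)\Big\}.
\]
Then
\[
\lim_{k\to\infty}\limsup_{n\to\infty}\E\Big|\frac1n\log\det\left(z+[X]^n\right)-\Psi_{n,k}\Big|=0.
\]
\end{prop}

\begin{proof}
Put $f(B)=n^{-1}\ld(B/z)$ and $\varphi(y)=\log(1+\|y\|^2/z)$. Concavity of the logarithm gives $\frac12(\varphi(y+x)+\varphi(y-x))-\varphi(y)\le\varphi(x)$. Let $Y=\int\eta\,dL$ with $\eta$ bounded and predictable. By It\^o's formula and the symmetry of $G$,
\[
\E\varphi(\De_i^nY)\le\E\int_{(i-1)/n}^{i/n}\int\varphi(\eta_sx)\,G(dx)\,ds.
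\]
Subadditivity of $\ld$ and the compensation formula then give
\begin{equation}\label{ito}
\E f([Y]^n)+\E f([Y])\le C\,\E\int_0^1\|\eta_s\|_{\op}^\be\,ds.
\end{equation}

Choose maps $\chi_k:\R^l\to\R^l$ with finite range and $\|\chi_k(v)-v\|\le1/k$ for $\|v\|\le k$. Let $\si'_s=\si_n(\chi_k(V_{(j-1)/k}))$ for $s\in(t_{j-1},t_j]$, and $X'=\int\si'dL$. For $n\ge k$,
\[
\|\si_n(V_{s-})-\si'_s\|_{\op}\le K\min\Big(2,\sup_{(s-2/k)^+\le s'<s}\|V_{s-}-\chi_k(V_{s'})\|\Big).
\]
Hence the bound \eqref{ito} for $Y=X-X'$ tends to $0$ as $k\to\infty$, uniformly in $n\ge k$. From $(x+y)^{\otimes2}\preceq(1+\ep)x^{\otimes2}+(1+\ep^{-1})y^{\otimes2}$ and \eqref{ld} we get, for all $\ep>0$,
\[
|f([X]^n)-f([X']^n)|\le\ep f([X]^n)+\ep f([X']^n)+(1+\ep^{-1})f([X-X']^n).
\]
The same bound, with $[\,\cdot\,]$ in place of $[\,\cdot\,]^n$ on the right, controls the change of $\Psi_{n,k}$. It is thus enough to prove, for fixed $k$ and with $X'$ in place of $X$, that the expectation in the statement tends to $0$. The number of possible paths of $\si'$ is bounded in $n$. Summing over them, we may assume that $\si'$ is deterministic.

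Now the $k$ blocks are independent, and on each of them $X'$ is a symmetric stable process, possibly degenerate. Let $B_j^n$ and $B_j$ be the realised and the true quadratic variation over the $j$th block, which contains $n_j\sim n/k$ increments. Let $Z\succeq z$ be independent of this block. Theorem \ref{th1} with $n_j$ in place of $n$, together with \eqref{scaling}, gives
\[
\frac1n\log\det(Z+B_j^n)=\inf_{a\in(0,1]}\Big\{\frac1n\E[\log\det(Z+aB_j)\,|\,Z]+\frac{n_j}n\J(a)\Big\}+o_{L^1}(1).
\]
Rounding $a$ up to the grid $\{1/N,\ldots,N/N\}$ does not increase $\J$, and it increases the first term by at most $\E f(B_j/N)\le CN^{-\al}$. On the grid we may replace $n_j/n$ by $1/k$ and, by Lemma \ref{lemVar}, drop the conditional expectation. We apply this for $j=1,\ldots,k$ in turn, with $Z=z+\sum_{i<j}a_iB_i+\sum_{i>j}B_i^n$ and each of the finitely many grid values of $a_1,\ldots,a_{j-1}$. This yields $\Psi_{n,k}$ with the infimum restricted to the grid, up to an error $CkN^{-\al}+o(1)$ in $L^1$. Removing the restriction costs at most $f([X']/N)$. Let $n\to\infty$ and then $N\to\infty$.
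\end{proof}

\section{An inversion procedure}\label{sec3}

We now recover $F$ from the data in the setting of Theorem \ref{th2}. We follow the approach of \cite{EK08,LCQBY13}, with \eqref{SMP} in place of \eqref{MP}.

The only further unknown is $\be$. The first coordinates of $\De_{2i}^nL-\De_{2i-1}^nL$ are i.i.d., non-degenerate and symmetric $\be$-stable. The ratio estimator of \cite[Section 3]{HP21} applied to them is scale invariant, so its law does not depend on $d$, $b$ or $H$, and it is consistent. Let $\widehat\be_n$ be this or any other consistent estimator, set equal to $1$ when it falls outside $(0,2)$. Define
\[
\widehat u(z):=\frac1n\sum_{j=1}^d\frac{\lambda_j^n}{\lambda_j^n+z}\in[0,1),\qquad \widehat a(z):=A_{\widehat\be_n}(\widehat u(z)).
\]
Let $\mathcal G_n$ be the finite set of probability measures with atoms in $\{0,1/n,2/n,\ldots,n\}$ and weights that are multiples of $1/n$. Let $\widehat F_n$ minimise over $\mathcal G_n$ the contrast
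\[
\Gamma_n(F'):=\int_1^2\Big|\widehat u(z)-\frac dn\int\frac{\widehat a(z)x}{\widehat a(z)x+z}\,F'(dx)\Big|\,dz.
\]

\begin{prop}\label{prop3}
Under the assumptions of Theorem \ref{th2}, $\widehat F_n\to F$ weakly in probability.
\end{prop}

\begin{proof}
The law of $S$ is weakly continuous in $\be$, and both expectations in \eqref{Adef} are strictly monotone in $r$. Hence $(\be,u)\mapsto A_\be(u)$ is continuous on $(0,2)\times[0,1)$. Passing to subsequences, we may assume that almost surely $\widehat u(z)\to u(z)$ and $\widehat a(z)\to A_\be(u(z))>0$ for all $z>0$. Choose $F_n\in\mathcal G_n$ with $F_n\to F$ weakly. By \eqref{SMP} and dominated convergence, $\Gamma_n(\widehat F_n)\le\Gamma_n(F_n)\to0$.

Let $F'$ be a limit point of $\widehat F_n$ on the compact space $[0,\infty]$. Then
\[
\int\frac x{x+y}\,F'(dx)=\int\frac x{x+y}\,F(dx)\qquad\text{for }y=\frac z{A_\be(u(z))},\quad z\in[1,2].
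\]
By \eqref{SMP}, $y$ determines $u(z)$ and hence $z$. So $z\mapsto y$ is continuous and injective, and its range is a non-degenerate interval. By analyticity the identity holds for all $y>0$. Letting $y\to\infty$ gives $F'(\{\infty\})=0$, and the uniqueness of Stieltjes transforms gives $F'=F$.
\end{proof}

\begin{rem}
The results above concern the bulk of the spectrum. They give neither the fluctuations of $\widehat F_n$ nor the behaviour of the extreme eigenvalues. \qed
\end{rem}

\section{Proofs of the theorems}\label{sec4}

We use the Mecke formula for Poisson processes \cite[Theorems 4.1 and 4.4]{LP17}. We also use the Efron--Stein inequality \cite[Theorem 3.1]{BLM13} in the following form: if $f$ is a function of independent variables and $f_j$ does not depend on the $j$th of them, then $\mathrm{Var}f\le\sum_j\E(f-f_j)^2$.

\subsection{Main decompositions}

Put $\ze_i=\De_i^nL$ and $Q_i=[L]_{i/n}-[L]_{(i-1)/n}$, and let $Q_i^\pi$ be the weighted quadratic variation over the same interval. The main step treats $Z=1$ under the condition
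\begin{equation}\label{condB}
\E L_1=0,\qquad \tr\Sigma\le K',\qquad \|\Sigma\|_{\op}\le\de:=n^{-2/3},\qquad\text{where }\Sigma:=\E Q_1.
\end{equation}
Under \eqref{condB}, constants depend only on $K'$ and on the bound $K$ for $t$. Given $\pi_1,\ldots,\pi_n\in\mathcal P$, we interpolate by
\begin{align*}
E_i&:=\E\ld\Big(t[L]+\sum_{j\le i}Q_j^{\pi_j}+\sum_{j>i}\ze_j^{\otimes2}\Big),&&0\le i\le n,\\
M_i&:=1+\sum_{j<i}\left(tQ_j+Q_j^{\pi_j}\right)+\sum_{j>i}\left(tQ_j+\ze_j^{\otimes2}\right),&&1\le i\le n.
\end{align*}
The matrix $M_i$ is independent of the $i$th interval, and
\begin{equation}\label{step}
E_{i-1}-E_i=\E\log\det\left(M_i+tQ_i+\ze_i^{\otimes2}\right)-\E\log\det\left(M_i+tQ_i+Q_i^{\pi_i}\right).
\end{equation}
Let $\psi(q)=q/(1+tq)$. For $M\succeq1$ define $\La_M=(\kappa,\nu)$, where $\kappa=\tr(M^{-1}c)/n$ and $\nu$ is the image of $G/n$ under $x\mapsto\psi(x^\top M^{-1}x)$. Finally, let $\La_i:=\E\La_{M_i}$. This is an admissible pair, because $\kappa+\int q\,\nu(dq)\le\tr\Sigma$. It depends only on $\pi_1,\ldots,\pi_{i-1}$.

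\subsection{Preliminary results}

Adding $y^{\otimes2}$ to a matrix $M\succeq1$ lowers the trace of the inverse by $y^\top M^{-2}y/(1+y^\top M^{-1}y)\le1\wedge\|y\|^2$. Consequently, for $B\succeq0$,
\begin{equation}\label{trinv}
\tr M^{-1}-\tr\Big(M+B+\sum_ky_k^{\otimes2}\Big)^{-1}\le\tr B+\sum_k\left(1\wedge\|y_k\|^2\right).
\end{equation}

\begin{lem}\label{lemVar}
Under the assumptions of Theorem \ref{th1}, the variances of $\log\det(Z+t[L]+[L]^n)$ and $\log\det(Z+t[L])$ are at most $Cn$, where $C$ depends only on $K$ and $p$.
\end{lem}

\begin{proof}
Let $x_k$ be the jumps in the $i$th interval. By \eqref{ld}, deleting this interval changes either quantity by at most
\[
C\Big(\frac{\tr c}n+\sum_k\log(1+\|x_k\|^2)+\log(1+\|\ze_i\|^2)\Big).
\]
By \eqref{condA} the Poisson sum has bounded mean and variance. Separating the jumps larger than $1$ shows that $\E\|\ze_i\|^p\le C$. So the display has a bounded second moment, and the Efron--Stein inequality applies.
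\end{proof}

The next lemma expresses that different jumps in one interval are almost orthogonal.

\begin{lem}\label{lemBlock}
Assume \eqref{condB}. For deterministic $M\succeq1$ and $\pi\in\mathcal P$,
\begin{align}
\Big|\E\log\frac{\det(M+tQ_1+Q_1^\pi)}{\det(M+tQ_1)}-\La_M(\ell_\pi)\Big|&\le C\de,\label{blockA}\\
\Big|\E\log\frac{\det(M+tQ_1+\ze_1^{\otimes2})}{\det(M+tQ_1)}-\Phi(\La_M)\Big|&\le C\sqrt\de.\label{blockB}
\end{align}
\end{lem}

\begin{proof}
Replacing $L$ by $M^{-1/2}L$ preserves \eqref{condB}, so we may take $M=1$. Let $x_k$, $k\ge1$, be the jumps in $(0,1/n]$.

For $B,B'\succeq0$ we have $\ld(B+B')-\ld(B')=\ld(B'')$ with $B''=B^{1/2}(1+B')^{-1}B^{1/2}\preceq B$. Moreover, $\ld(B)-\ld(B'')\le\tr(B-B'')\le\tr(BB')$. By induction and monotone convergence,
\[
0\le\sum_k\ld(B_k)-\ld\Big(\sum_kB_k\Big)\le\frac12\sum_{k\ne k'}\tr(B_kB_{k'})
\]
for every summable family $B_k\succeq0$. Let $v,v_1,v_2,\ldots$ be i.i.d.\ marks in $[0,1+t]$ with mean $\bar v$, and take $B_0=\bar vc/n$ and $B_k=v_kx_k^{\otimes2}$. Using $0\le\tr B_0-\ld(B_0)\le\frac12\tr B_0^2$ and the Mecke formula, we obtain
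\[
0\le\bar v\,\frac{\tr c}n+\frac1n\int\E\log(1+v\|x\|^2)\,G(dx)-\E\ld\Big(\sum_{k\ge0}B_k\Big)\le\frac{\bar v^2}2\tr\Sigma^2\le C\de.
\]
Apply this with $v=t+w$, where $w$ has law $\pi$, and with $v=t$. Since $1+(t+w)q=(1+tq)(1+w\psi(q))$, subtraction gives \eqref{blockA}.

The ratio in \eqref{blockB} equals $1+\ze_1^\top(1+tQ_1)^{-1}\ze_1$. To analyse it we introduce the L\'evy process
\[
Y_s:=L_s-t\sum_{s'\le s}\psi(\|\De L_{s'}\|^2)\De L_{s'},
\]
in which each jump $x$ is replaced by $x/(1+t\|x\|^2)$. Write $Y=Y_{1/n}$. Its covariance matrix $\Sigma'$ satisfies $\Sigma'\preceq\Sigma$, and its mean is $\bar y=-n^{-1}\int t\psi(\|x\|^2)x\,G(dx)$. Since $(t\psi(q))^2\le tq$, the Cauchy--Schwarz inequality gives $\langle\bar y,e\rangle^2\le t\,\tr(\Sigma)\,e^\top\Sigma e$ for all $e\in\R^d$. Hence $\|\bar y\|^2\le C\de$.

Put $\psi_k=\psi(\|x_k\|^2)$ and $\Xi=\|Y\|^2+t\sum_k\psi_k^2$. As $\ze_1=Y+t\sum_k\psi_kx_k$, we have for all $y\in\R^d$
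\[
2\langle y,\ze_1\rangle-y^\top(1+tQ_1)y=\Xi-\|y-Y\|^2-\frac tn\,y^\top cy-t\sum_k\left(\langle y,x_k\rangle-\psi_k\right)^2.
\]
The maximum of the left hand side is $\ze_1^\top(1+tQ_1)^{-1}\ze_1$. It is at most $\Xi$ and at least the value at $y=Y$. Moreover, $\langle Y,x_k\rangle-\psi_k=\langle Y^{(k)},x_k\rangle$, where $Y^{(k)}=Y-x_k/(1+t\|x_k\|^2)$ is $Y$ with the $k$th jump removed. The Mecke formula therefore yields
\begin{equation}\label{gap}
\E\left|\Xi-\ze_1^\top(1+tQ_1)^{-1}\ze_1\right|\le t\,\E[Y^\top\Sigma Y]\le t\de\,\E\|Y\|^2\le C\de.
\end{equation}
The process $\widetilde Y_s=Y_s-ns\bar y$ is a square integrable martingale. By It\^o's formula, $\|Y-\bar y\|^2-\tr[Y]_{1/n}=2\int_0^{1/n}\widetilde Y_{s-}^\top d\widetilde Y_s$, and this variable has second moment $2\tr((\Sigma')^2)\le C\de$. Also $\E\big|\|Y\|^2-\|Y-\bar y\|^2\big|\le C\sqrt\de$. Hence $\E|\Xi-\xi|\le C\sqrt\de$ for
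\[
\xi:=\tr[Y]_{1/n}+t\sum_k\psi_k^2=\frac{\tr c}n+\sum_k\psi_k.
\]
The variable $\xi$ has the law of $\xi_{\La_M}$. Since $\log(1+\cdot)$ is $1$-Lipschitz on $[0,\infty)$, \eqref{blockB} follows from this and \eqref{gap}.
\end{proof}

\begin{lem}\label{lemConc}
Under \eqref{condB} we have $|\E\Phi(\La_{M_i})-\Phi(\La_i)|\le Cn\de^2$.
\end{lem}

\begin{proof}
Let $R=M_i^{-1}$, and let $R_j\succeq R$ be the inverse of $M_i$ with the $j$th interval deleted. The function $e_s\circ\psi$ is increasing and $s$-Lipschitz. So the deletion changes $\La_{M_i}(e_s)$ by at most $s\tr((R_j-R)\Sigma)\le s\de\tr(R_j-R)$. By \eqref{trinv},
\[
\tr(R_j-R)\le1+(1+t)\Big(\frac{\tr c}n+\sum_k(1\wedge\|x_k\|^2)\Big),
\]
where $x_k$ are the jumps in the $j$th interval. The right hand side has a bounded second moment. The Efron--Stein inequality gives $\mathrm{Var}\,\La_{M_i}(e_s)\le Cs^2n\de^2$. Every random variable $\xi\ge0$ satisfies $0\le\E e^{-\xi}-e^{-\E\xi}\le\frac12\mathrm{Var}\,\xi$. Inserting this into \eqref{frul} completes the proof.
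\end{proof}

\subsection{Proof of Theorem \ref{th1}}

By Lemma \ref{lemVar} it suffices to compare the expectation of the first term with the infimum.

\subsubsection{The interpolation}

Assume \eqref{condB} and $Z=1$. We condition on $M_i$ in \eqref{step} and apply Lemmas \ref{lemBlock} and \ref{lemConc}. Since $\sqrt\de=n\de^2=n^{-1/3}$, summation over $i$ gives
\begin{equation}\label{sumrule}
\Big|E_0-E_n-\sum_{i=1}^n\left\{\Phi(\La_i)-\La_i(\ell_{\pi_i})\right\}\Big|\le Cn^{2/3}
\end{equation}
for every choice of $\pi_1,\ldots,\pi_n$. Here $E_0=\E\ld(t[L]+[L]^n)$. The marked jumps on $(0,1]$ form a Poisson process with intensity $G\otimes\pi$, where $\pi=n^{-1}\sum_i\pi_i$. Hence $E_n=\E\ld(t[L]+[L]^{(\pi)})$.

First take all $\pi_i$ equal to a given $\pi$. By \eqref{Idef} the sum in \eqref{sumrule} is at most $n\I(\pi)$. Next choose $\pi_i=\pi_{\La_i}$ recursively, which is possible because $\La_i$ depends only on $\pi_1,\ldots,\pi_{i-1}$. By Proposition \ref{prop1} the sum now equals $\sum_i\I(\pi_i)\ge n\I(\pi)$. The two choices together show that
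\begin{equation}\label{core}
\Big|\E\ld\left(t[L]+[L]^n\right)-\inf_{\pi\in\mathcal P}\left\{\E\ld\left(t[L]+[L]^{(\pi)}\right)+n\I(\pi)\right\}\Big|\le Cn^{2/3}.
\end{equation}

\subsubsection{Negligible terms}

We reduce the general case to \eqref{core}. Fix $T\ge1$ and write $L_s=L'_s+b's+L''_s$, where $L''$ is the sum of the jumps larger than $T$ and $L'$ is centred. By \eqref{condA}, $\|b'\|\le KTn$ and $\tr\E[L']\le KT^2n$. In this subsection $C$ depends only on $K$ and $p$, and $C_T$ may also depend on $T$.

\textit{Large jumps.} Let $\ze'_i=\De_i^nL'+b'/n$, and let $\mathcal N$ be the set of intervals that contain a jump of $L''$. The matrices $t[L]+[L]^n$ and $t[L']+\sum_i(\ze'_i)^{\otimes2}$ both dominate $t[L']+\sum_{i\notin\mathcal N}(\ze'_i)^{\otimes2}$. By \eqref{ld} and $\log(1+\|x+y\|^2)\le2\log(1+\|x\|)+2\log(1+\|y\|)$, the corresponding log-determinants differ by at most
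\[
C\sum_{s\le1}\log(1+\|\De L''_s\|)+C\sum_{i\in\mathcal N}\log(1+\|\ze'_i\|).
\]
The variables $\ze'_i$ are independent of $\mathcal N$, and $\E\|\ze'_i\|\le CT$. The expectation of the display is therefore at most
\[
C\int_{\|x\|>T}\log(1+\|x\|)\,G(dx)\le CnT^{-p/2}.
\]
The same bound applies, uniformly in $\pi$, when the large jumps are removed from $t[L]+[L]^{(\pi)}$.

\textit{Drift.} The matrices $\sum_i(\ze'_i)^{\otimes2}$ and $[L']^n$ arise from $\sum_i(\De_i^nL'-L'_1/n)^{\otimes2}$ by adding $(L'_1+b')^{\otimes2}/n$ and $(L'_1)^{\otimes2}/n$, respectively. By \eqref{ld} and Jensen's inequality, removing $b'$ costs at most $C_T\log(n+1)$ in expectation.

\textit{Directions of large variance.} Let $Z'=Z+n^{-1/3}\E[L']$. By \eqref{ld}, replacing $Z$ by $Z'$ changes every log-determinant by at most $Kn^{-1/3}\tr\E[L']\le C_Tn^{2/3}$. The process $(Z')^{-1/2}L'$ satisfies \eqref{condB} with $K'=K^2T^2$, so \eqref{core} applies to it.

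After division by $n$ the total error is at most $CT^{-p/2}+C_Tn^{-1/3}$. Its infimum over $T\ge1$ tends to $0$, which proves the theorem. \qed

\subsection{Proofs in the stable case}

We need two more lemmas. The first one solves the variational problem. Let $\pi_{r,t}$ be the law of $w_{r,t}$, so that $a_t(\pi_{r,t})=a(r,t)$.

\begin{lem}\label{lemI}
Let $t\ge0$ and $r>0$. If $\I(\pi)<\infty$, then $a_t(\pi)>0$ and
\begin{equation}\label{Iineq}
\I(\pi)+U(r,t)\log a_t(\pi)\ge\I(\pi_{r,t})+U(r,t)\log a(r,t).
\end{equation}
Consequently, if $y\mapsto g(e^y)$ is convex and differentiable, and $ag'(a)=U(r,t)$ at $a=a(r,t)$, then $\pi_{r,t}$ minimises $g(a_t(\pi))+\I(\pi)$. Furthermore,
\[
U(r,0)=\E\left[\frac{rS}{1+rS}\right],\qquad \I(\pi_{r,0})=\E\log(1+rS)-\frac{U(r,0)}\al.
\]
\end{lem}

\begin{proof}
Let $\La_{r,t}=(0,\nu)$, where $\nu$ is the intensity of the points $\psi(rq_k)$. Then $\pi_{\La_{r,t}}=\pi_{r,t}$. Integration by parts gives $\int_0^\infty\log(1+sq)c_\al q^{-1-\al}dq=s^\al/\al$, and hence $\La_{r,t}(\ell_\pi)=r^\al(a_t(\pi)^\al-t^\al)/\al$. Put $\phi(r)=\Phi(\La_{r,t})+(rt)^\al/\al$. By \eqref{Idef} and Proposition \ref{prop1},
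\begin{equation}\label{touch}
\phi(r')\le\I(\pi)+\frac{(r'a_t(\pi))^\al}\al\quad\text{for all $r'>0$ and $\pi$, with equality if }\pi=\pi_{r',t}.
\end{equation}
We can write
\[
\phi(r)=\E\log\Big[\prod_k(1+trq_k)\Big(1+\sum_k\frac{rq_k}{1+trq_k}\Big)\Big].
\]
The expression in square brackets is a power series in $r$ with non-negative coefficients, so $y\mapsto\phi(e^y)$ is convex. By \eqref{touch} with $\pi=\pi_{r,t}$, this function is touched from above at $y=\log r$ by a smooth function with slope $U(r,t)$. Hence $r\phi'(r)=U(r,t)$ and
\[
\phi(r')\ge\phi(r)+U(r,t)\log(r'/r),\qquad r'>0.
\]
In particular $\phi$ is unbounded, so $a_t(\pi)=0$ forces $\I(\pi)=\infty$. Otherwise take $r'=r\,a(r,t)/a_t(\pi)$ in \eqref{touch}. This gives $\I(\pi)\ge\phi(r')-U(r,t)/\al$, while $\I(\pi_{r,t})=\phi(r)-U(r,t)/\al$, and \eqref{Iineq} follows. The statement on minimisers follows by adding the tangent inequality for $g$. For $t=0$ we have $\phi(r)=\E\log(1+rS)$, which gives the last two identities.
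\end{proof}

The first part of the next lemma is Lewis' theorem \cite{L78,SZ01}. We include its short proof.

\begin{lem}\label{lemLewis}
Under \eqref{stable} there is a positive definite matrix $D$ such that the directional measure $H^\circ$ of $L^\circ:=D^{-1}L$ satisfies $\int\te^{\otimes2}H^\circ(d\te)=1$, and thus $H^\circ(\S_d)=d$. Moreover, $\E\tr([L^\circ]^{-\al})\le Cd$, where $C$ depends only on $\be$.
\end{lem}

\begin{proof}
Minimise $\int(\te^\top B\te)^\al H(d\te)$ over positive definite $B$ with $\det B=1$. The integral is at least $\|B\|_{\op}^\al\min_{e\in\S_d}\int|\langle e,\te\rangle|^\be H(d\te)$, and this minimum is positive by \eqref{stable}. So a minimiser $B$ exists. Differentiating along $B^{1/2}e^{sW}B^{1/2}$, for symmetric $W$ with trace zero, shows that
\[
\int\|B^{1/2}\te\|^{\be-2}(B^{1/2}\te)^{\otimes2}H(d\te)
\]
is a multiple of the identity. This is the second moment matrix of the directional measure of $B^{1/2}L$. We can thus take for $D$ a multiple of $B^{-1/2}$.

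Let $R=([L^\circ]+\ep)^{-1}$. The Mecke formula, the Sherman--Morrison formula and a change of variables give
\[
d\ge\E\tr([L^\circ]R)=\E\iint\frac{\rho^2\te^\top R\te}{1+\rho^2\te^\top R\te}\,\frac{d\rho}{\rho^{1+\be}}\,H^\circ(d\te)=\frac1{2c_\al}\,\E\int(\te^\top R\te)^\al H^\circ(d\te).
\]
By Jensen's inequality $(\te^\top R\te)^\al\ge\te^\top R^\al\te$, so the last integral is at least $\tr R^\al$. Let $\ep\to0$.
\end{proof}

If $b=0$ and $H(\S_d)\le Cn$, then \eqref{condA} holds with $p=\al$. A change of $b$ alters $[L]^n$ by a matrix of rank at most $2$. We will also use the interlacing bound $|\tr h(B)-\tr h(B')|\le\rank(B-B')$ for monotone $h$ with values in $[0,1]$.

\subsubsection{Proof of Theorem \ref{th2}}

Fix $z>0$ and define, for $u\in[0,1]$,
\[
\eta_n(u)=\frac dn\,\E\int\frac{A_\be(u)x}{A_\be(u)x+z}\,\mu_{[L]}(dx).
\]
Let $\eta(u)$ be the right hand side of \eqref{SMP}. These functions are continuous and non-increasing, and they vanish at $u=1$. Hence they have unique fixed points $u_n,u_*\in[0,1)$. Monotonicity gives
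\begin{equation}\label{fix}
|u_n-u_*|\le|\eta_n(u_*)-\eta(u_*)|\to0.
\end{equation}
We claim that
\begin{equation}\label{claim}
\frac dn\,\E\int\frac x{x+z}\,\mu_{[L]^n}(dx)-u_n\to0.
\end{equation}

\textit{Step 1.} Suppose that $H(\S_d)\le Cn$. The span condition is not used in this step. We may assume that $b=0$ and $H\ne0$, so that $u_n>0$. Put $g_n(a)=n^{-1}\E\ld(a[L])$, which is convex in $\log a$, and define $r_n$ by $U(r_n,0)=u_n$. Then $a(r_n,0)=A_\be(u_n)$, and the equation $u_n=\eta_n(u_n)$ is the condition of Lemma \ref{lemI} for $g=g_n(\cdot/z)$. So $\pi_{r_n,0}$ minimises $g_n(a_0(\pi)/z)+\I(\pi)$. Consider
\[
h_n(y)=g_n\left(A_\be(u_n)e^y\right)+\I(\pi_{r_n,0})-\frac1n\E\ld\left(e^y[L]^n\right),\qquad y_0=-\log z.
\]
By Theorem \ref{th1} and \eqref{scaling}, $h_n(y_0)\to0$ and $\liminf_nh_n(y)\ge0$ for every $y$. Also $|h_n''|\le d/n$. A Taylor expansion at $y_0\pm\ep$ gives $\limsup_n|h_n'(y_0)|\le\ga\ep$ for every $\ep>0$. Thus $h_n'(y_0)\to0$, which is \eqref{claim}.

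\textit{Step 2.} For general $H$ write $L=DL^\circ$ as in Lemma \ref{lemLewis}. Let $P_k$ be the projection onto the eigenspaces of $D$ with eigenvalues larger than $k$. Suppose that $x$ lies in the range of $P_k$ and that $Dx$ is orthogonal to all eigenvectors of $[L^\circ]$ with eigenvalues below $1/k$. Then $x^\top[L]x\ge k\|x\|^2$. By the minimax principle and Lemma \ref{lemLewis},
\[
\frac{\rank P_k}d\le\E\mu_{[L]}([k,\infty))+\E\mu_{[L^\circ]}([0,1/k))\le\E\mu_{[L]}([k,\infty))+Ck^{-\al}.
\]
This tends to $0$ as $n\to\infty$ and then $k\to\infty$. The directional measure of $(1-P_k)L$ has mass at most $k^\be d$, so Step 1 applies to this process. Passing from $L$ to $(1-P_k)L$ changes $[L]$ and $[L]^n$ by matrices of rank at most $2\rank P_k$. It therefore changes $\eta_n$ and the first term of \eqref{claim} by at most $2\rank(P_k)/n$. As in \eqref{fix}, the same is true for $u_n$. This proves \eqref{claim}.

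\textit{Step 3.} Replacing one increment changes $\tr([L]^n([L]^n+z)^{-1})$ by at most $2$. The bounded differences inequality \cite[Theorem 6.2]{BLM13} and the Borel--Cantelli lemma show that, almost surely,
\[
\ga\int\frac x{x+z}\,\mu_{[L]^n}(dx)\to u_*(z)
\]
for all rational $z>0$. Since $u_*(z)\le\ga\int\frac x{x+z}F(dx)\to0$ as $z\to\infty$, the sequence $\mu_{[L]^n}$ is almost surely tight. All its limit points have the same Stieltjes transform on the negative rationals, so it converges to a deterministic law $\mu$. As the last display holds almost surely for each fixed $z>0$, we have $u(z)=u_*(z)$ for all $z>0$. \qed

\subsubsection{Proof of Theorem \ref{th3}}

Let $\mu_n$ be the spectral distribution in question. It is invariant under invertible linear maps of $L$, and a change of drift does not affect its limit. So we may assume that $L=L^\circ$ and $b=0$. Fix $t>0$. For $z>0$ and any $B\succeq t[L]$,
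\[
0\le\log\det(z+B)-\log\det B\le\ld\Big(\frac zt[L]^{-1}\Big)\le\frac1\al\Big(\frac zt\Big)^\al\tr\left([L]^{-\al}\right).
\]
By Lemma \ref{lemLewis} the right hand side has mean at most $Cd(z/t)^\al$. Apply Theorem \ref{th1} and Lemma \ref{lemVar} with $Z=z$, use \eqref{scaling}, and let $n\to\infty$ and then $z\to0$. We find that $n^{-1}(\log\det[L]-\E\log\det[L])\to0$ in $L^1$, and that
\[
\frac dn\int\log(t+x)\,\mu_n(dx)=\frac1n\log\frac{\det(t[L]+[L]^n)}{\det[L]}\stackrel{L^1}{\longrightarrow}\Psi(t):=\inf_{\pi\in\mathcal P}\{\ga\log a_t(\pi)+\I(\pi)\}.
\]
Every subsequence has a further subsequence along which this convergence holds almost surely for all rational $t>0$. Along it $\mu_n$ is tight, by the case $t=1$. Every limit point $\mu'$ satisfies
\[
\ga\int\log\frac{t+x}{1+x}\,\mu'(dx)=\Psi(t)-\Psi(1)
\]
for rational $t$, and by monotonicity of $\Psi$ for all $t>0$. Hence $\Psi$ is differentiable and $\Psi'(t)=\ga\int(t+x)^{-1}\mu'(dx)$. This determines $\mu'=\mu_{\be,\ga}$ and proves the convergence.

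By Lemma \ref{lemI} with $g=\ga\log$, the infimum defining $\Psi(t)$ is attained at $\pi_{r,t}$, where $U(r,t)=\ga$. The smooth function $s\mapsto\ga\log a_s(\pi_{r,t})+\I(\pi_{r,t})$ thus touches $\Psi$ from above at $s=t$. Equating the derivatives gives \eqref{rel}.

To identify the limit, take $L$ with i.i.d.\ symmetric coordinates $L^j$. Then $[L]$ is diagonal, and $[L]^{-1/2}[L]^n[L]^{-1/2}=\Theta R\Theta$. Here $R$ is the uncentred sample correlation matrix of the increments, and $\Theta$ is diagonal with $\Theta_{jj}^2=[L^j]^n/[L^j]$. These entries are identically distributed and converge to $1$ in probability. So for every $\ep>0$ all but $o_\P(d)$ of them are within $\ep$ of $1$, and $\mu_R$ has the same limit as $\mu_n$. For i.i.d.\ symmetric entries in the domain of attraction of a $\be$-stable law, \cite[Theorem 2.1]{HY22} states that $\mu_R$ converges weakly in probability to the $\be$-heavy Marchenko--Pastur law with parameter $\ga$. \qed

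\subsubsection{Proof of Theorem \ref{th4}}

The assumptions imply $H(\S_d)\le Cn$. For $t\ge0$ put
\[
\Psi_n(t)=\frac1n\ld\left(\frac{t[L]+[L]^n}z\right),\qquad R_t=(z+t[L]+[L]^n)^{-1}.
\]
The function $\Psi_n$ is concave with $\Psi_n'(t)=n^{-1}\tr([L]R_t)$, and $\Psi_n'(0)$ is the left hand side of \eqref{vec}. Concavity gives
\begin{equation}\label{sandwich}
\Psi_n'(t)\le\frac{\Psi_n(t)-\Psi_n(0)}t\le\Psi_n'(0).
\end{equation}

We first find the limit of the middle term. Subadditivity gives $n^{-1}\E\ld(\ep[L])\le C\ep^\al$, and $\log(1+ax/z)-\log(1+\ep x)$ is bounded in $x$ for $a,\ep>0$. Hence
\[
\frac1n\E\ld(a[L]/z)\to g(a):=\ga\int\log(1+ax/z)\,F(dx)<\infty.
\]
By monotonicity the convergence is locally uniform in $a\ge0$. Theorem \ref{th1} and \eqref{scaling} show that $\Psi_n(t)\to\Psi(t):=\inf_\pi\{g(a_t(\pi))+\I(\pi)\}$ in $L^1$. The function $\Psi$ is concave and non-decreasing. As an infimum of continuous functions it is upper semicontinuous, and hence continuous at $0$.

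The difference $U(r,t)-a(r,t)g'(a(r,t))$ is jointly continuous and strictly increasing in $r$. It is negative at $r=0$, because $F(\{0\})<1$, and positive for large $r$. It therefore has a unique zero $r_t>0$, and $r_t\to r_0$ as $t\to0$. By \eqref{SMP}, $r_0$ is the number $r$ of the theorem. By Lemma \ref{lemI}, $\pi_{r_t,t}$ attains $\Psi(t)$. For $t>0$ the function $s\mapsto g(a_s(\pi_{r_t,t}))+\I(\pi_{r_t,t})$ touches $\Psi$ from above at $s=t$, so
\[
\Psi'(t+)\le U(r_t,t)\,m(r_t,t)\le\Psi'(t-).
\]
We have $(t+w_{r,t})^{\al-1}\le(1+rS)^{1-\al}$, and $\E S^{1-\al}<\infty$ if and only if $\be>1$. Dominated convergence for $\be>1$, and Fatou's lemma for $\be\le1$, give
\[
\lim_{t\to0}\frac{\Psi(t)-\Psi(0)}t=U(r_0,0)\,m(r_0,0),
\]
which is the right hand side of \eqref{vec}. For $\be\le1$ it is infinite, and the second inequality in \eqref{sandwich} completes the proof.

Let $\be>1$. In view of \eqref{sandwich} it remains to show that
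\[
\E\left[\Psi_n'(0)-\Psi_n'(t)\right]=\E\tr(Q_1(R_0-R_t))
\]
tends to $0$ as $t\to0$, uniformly in $n$. The equality holds because the intervals are exchangeable. Let $x_*$ be the largest jump in $(0,1/n]$, and fix $T\ge1$. Since $\ze_1^\top R_0\ze_1\le1$ and $R_0\preceq1/z$,
\[
\tr(Q_1R_0)\le2+\frac2z\|\ze_1-x_*\|^2+\frac1z\tr\left(Q_1-x_*^{\otimes2}\right).
\]
Given $x_*$, the other jumps form a Poisson process with the symmetric intensity $G/n$ restricted to $\{\|x\|<\|x_*\|\}$. In particular $\ze_1-x_*$ is conditionally centred, and the conditional mean of the right hand side is at most $C(1+\|x_*\|^{2-\be})$. The density of $\|x_*\|$ is at most $C\rho^{-1-\be}$. So the event $\{\|x_*\|>T\}$ contributes at most $CT^{2-2\be}$.

Let $B$ be the sum of $(\De L_s)^{\otimes2}$ over the jumps in $(0,1]$ of norm at most $T$. By exchangeability, the event $\{\|x_*\|\le T\}$ contributes at most $n^{-1}\E\tr(B(R_0-R_t))$. The assumption on $H$ and \eqref{trinv} give
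\begin{align*}
\E\|B\|_F^2&=\|\E B\|_F^2+\int_{\|x\|\le T}\|x\|^4\,G(dx)\le C_Tn,\\
\E\|R_0-R_t\|_F^2&\le\frac1z\,\E\tr(R_0-R_t)\le C\int\left(1\wedge t\|x\|^2\right)G(dx)\le Cnt^\al.
\end{align*}
By the Cauchy--Schwarz inequality we arrive at
\[
\E\left[\Psi_n'(0)-\Psi_n'(t)\right]\le CT^{2-2\be}+C_Tt^{\al/2}.
\]
Letting $t\to0$ and then $T\to\infty$ completes the proof. \qed

\end{document}
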